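# On the Price of Convexity in Non-Interactive Source Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-interactive source simulation (NISS), two agents observe the components of a finite memoryless source and generate outputs with a prescribed joint distribution without communicating. The feasible distributions with given marginals form a star-convex set. The outer bounds based on maximal correlation, hypercontractivity and supporting hyperplanes hold on the whole convex hull of this set.

The gap between the set and its hull is characterized here for every source with maximal correlation below one and every pair of marginals. Given $c$ shared random bits, the worst-case error in simulating a point of the hull equals the largest probability with which the information density of a feasible distribution with those marginals exceeds $c$. This holds up to a shift in $c$ that is doubly logarithmic in the output alphabet sizes, and an additive term that vanishes as they grow.

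Further results are obtained when the maximal correlation is strictly between zero and one. If one output has $M$ letters and the other is unrestricted, then $(s^*+o(1))\log M$ shared bits are necessary and sufficient to simulate the hull with any fixed error in $(0,1)$, where $s^*$ is the strong data processing constant. For growing alphabets, the hull contains targets whose distance from every feasible distribution tends to one. This remains true if the source is replaced by any fixed finite source with maximal correlation below one. For binary sources, convexity already fails with four output letters.

## I. Introduction

In the NISS problem, Alice and Bob observe $X^d$ and $Y^d$, where the pairs $(X_i,Y_i)$ are drawn independently from a source $P=P_{X,Y}$. Each applies a local, possibly stochastic, function. A target $Q_{U,V}$ is feasible if the law of their outputs can be made arbitrarily close to it by taking $d$ large. The problem describes which forms of coordination can be obtained from noisy correlation alone.

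Its study began with Gács and Körner [2] and Witsenhausen [3]. Necessary conditions for feasibility have been derived from maximal correlation [3], forward and reverse hypercontractivity [4], and Fourier analysis [5]. Approximate feasibility is decidable [6], [7], [8], and polynomial bounds on the number of samples were recently given in [9].

For binary sources and general finite outputs, Shirani and Heidari [1] proposed a geometric approach, continued in [10]. They observed that the feasible set is not convex, since it contains every point mass. They therefore fixed the output marginals, showed that the resulting sets $\mathcal P(P,Q_U,Q_V)$ are star-convex, and bounded them from outside through their supporting hyperplanes.

The best outer bound that this approach can give is $\mathrm{Conv}\,\mathcal P(P,Q_U,Q_V)$. The same is true of the conditions in [3], [4], [5], which become families of linear inequalities once the marginals are fixed. With binary outputs nothing is lost, because the set is an interval. This raises the question of how much is lost in general.

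The question has an operational form. A point of the hull can be simulated using a shared index $W$ that selects one of several strategies. All the strategies have the same marginals, so $W$ is independent of each output. The known limits on extracting common randomness [11], [12] therefore do not apply directly, since neither agent has to output anything about $W$. We show that the agents may nevertheless have to share such an index, and we determine its length. The contributions are the following:

- To show that for every binary source with correlation $0<|\rho|<1$, some fixed-marginal set with four letters per output is not convex (Theorem 1).
- To develop a converse, valid for all finite sources with maximal correlation below one, that excludes points inside the convex hull. It tolerates shared randomness and a limited amount of communication (Theorem 2).
- To determine for these sources, and for every pair of marginals, the trade-off between shared bits and worst-case error on the hull, up to lower-order terms (Theorem 3). For dependent sources with one output alphabet unrestricted, the first-order price is the strong data processing constant (Theorem 4).
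- To construct finite sources with the same supporting hyperplanes for all output alphabets and marginals, one of which simulates a target at distance almost one from everything the other can simulate (Corollary 2).

The achievability proof is the soft covering argument of Wyner [13], in the one-shot form found in [14]. The converse uses three known devices: revealing one side of each sample, as in parallel repetition [17]; bounding collision probabilities by hypercontractivity, as in [11]; and taking conditionally independent copies, as in the inflation technique [22]. The new step combines these with a random relabeling of the target.

*Notation:* Logarithms are in base 2, and $[K]=\{1,\dots,K\}$. We use $d_{TV}(Q,R)=\sum_a(Q(a)-R(a))_+\in[0,1]$, which is half the distance used in [1]. Output alphabets $\mathcal U,\mathcal V$ are finite with at least two letters each, and $\ell\triangleq\log(|\mathcal U||\mathcal V|)\ge2$. The information density of $Q$ is $\imath_Q(u,v)\triangleq\log\frac{Q(u,v)}{Q_U(u)Q_V(v)}$.

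## II. Problem Formulation and Preliminaries

Throughout, a source is memoryless and has finite alphabets. Its maximal correlation is denoted by $\rho(P)$. Recall that $\rho(P)=0$ if and only if $X$ and $Y$ are independent. Also, $\rho(P)=1$ if and only if some non-constant function of $X$ almost surely equals a function of $Y$ [3].

**Definition 1 (Assisted Simulation).** Let $c\ge0$ be an integer and let $b\ge0$. In a $(c,b)$-protocol, the agents observe $X^d$ and $Y^d$ for some $d$ and have private randomness. They share an independent variable $S$ with at most $2^c$ values. They may exchange messages in any number of rounds, provided the transcript $\Pi$ takes at most $2^b$ values. They then output $U\in\mathcal U$ and $V\in\mathcal V$.

The closure of the set of resulting laws is $\mathcal P_{c,b}(P)$. The feasible set of NISS is $\mathcal P(P)\triangleq\mathcal P_{0,0}(P)$, and $\mathcal P(P,Q_U,Q_V)$ is its subset with marginals $Q_U,Q_V$.

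The only property of communication that we use is the usual factorization
$$\Pr(\Pi=\pi,U=u,V=v\mid s,x^d,y^d)=a(s,\pi,u,x^d)\,a'(s,\pi,v,y^d).\tag{1}$$

**Definition 2 (Convexity Gap and Information Profile).** For given $P,Q_U,Q_V$, define
$$\Gamma(c)\triangleq\max_{Q\in\mathrm{Conv}\,\mathcal P(P,Q_U,Q_V)}\ \min_{R\in\mathcal P_{c,0}(P)}d_{TV}(Q,R),$$
$$\Psi(\theta)\triangleq\sup_{Q\in\mathcal P(P,Q_U,Q_V)}Q(\imath_Q>\theta).$$

In the definition of $\Gamma$, the agents may use the shared bits in any way. In particular, their outputs need not be independent of those bits.

**Hypercontractivity:** The strong data processing constant is
$$s^*\triangleq\sup\frac{I(A;Y)}{I(A;X)},$$
where the supremum is over finite-valued $A$ with $A-X-Y$ and $I(A;X)>0$. It equals $\rho^2$ for the doubly symmetric binary source with correlation $\rho$. We use two results of Ahlswede and Gács [15]. The second is stated with the expression for $s^*$ from [16].

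**(H1)** Let $1\le p\le q$. If a pair $(A,B)$ satisfies $\|\mathbb E[h(A)|B]\|_q\le\|h(A)\|_p$ for all $h$, then so do $d$ independent copies of the pair, for every $d$.

**(H2)** For every $s>s^*$ there is $p>1$ with $sp\ge1$ such that $\|\mathbb E[g(Y^d)|X^d]\|_p\le\|g(Y^d)\|_{sp}$ for all $d$ and $g$.

**Fourier Expansion:** For a source on $\{-1,1\}^2$ with Pearson correlation $\rho$, expansion in the orthonormal parities gives [1], [21]
$$\mathrm{Cov}(f(X^d),g(Y^d))=\sum_{\mathcal S\ne\emptyset}\rho^{|\mathcal S|}f_{\mathcal S}g_{\mathcal S}.\tag{2}$$
We also use the Friedgut–Kalai–Naor theorem [18], in its version for biased bits [19].

**(FKN)** Fix a non-degenerate law $P_X$ on $\{-1,1\}$ and $\epsilon>0$. There is $\delta>0$, independent of $d$, with the following property. Every $h:\{-1,1\}^d\to\{-1,1\}$ with $\sum_{|\mathcal S|\ge2}h_{\mathcal S}^2\le\delta$ agrees with a function of one coordinate with probability at least $1-\epsilon$.

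## III. Non-Convexity for Binary Sources

In this section, $P$ is a source on $\{-1,1\}^2$ with $0<\rho<1$. Negative correlation is handled by changing the sign of $Y$. We first record that such a source can simulate itself in essentially only one way.

**Lemma 1.** *Consider a sequence of $(0,0)$-protocols whose output laws converge to $P$. Then there are coordinates $i$ and signs $\varsigma$, depending on the protocol, such that $(U,V)=(\varsigma X_i,\varsigma Y_i)$ with probability tending to one.*

*Proof.* Let $f=\mathbb E[U|X^d]$. Let $f^{\le1}$ be its part of degree at most one, and let $w=\mathrm{Var}(f^{\le1})$. By (2) and the Cauchy–Schwarz inequality,
$$\mathrm{Cov}(U,V)^2\le\big(\rho^2w+\rho^4(\mathrm{Var}\,U-w)\big)\mathrm{Var}\,V.$$
The correlation of $U$ and $V$ tends to $\rho$. Hence $\mathbb E(U-f^{\le1})^2=\mathrm{Var}\,U-w\to0$.

The function $h=\mathrm{sign}(f^{\le1})$ is pointwise at least as close to $f^{\le1}$ as $U$ is. So $\Pr(U\ne h)\to0$, and the Fourier weight of $h$ above degree one tends to zero. Since $\mathrm{Var}\,U$ stays away from zero, (FKN) gives $U=\pm X_i$ with probability tending to one. Similarly $V=\pm Y_j$. The limiting covariance is positive, so eventually $i=j$ and the signs agree. ∎

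Let $Q_0$ be the law of $((X_1,X_2),(Y_1,Y_2))$. Let $Q_1$ be the law of $((X_1,X_{J(X_1)}),(Y_1,Y_{J(Y_1)}))$, where $J(1)=2$ and $J(-1)=3$. Both are feasible, and both have marginals $P_X^{\otimes2}$ and $P_Y^{\otimes2}$.

**Theorem 1.** *For every $0<\lambda<1$, the distribution $(1-\lambda)Q_0+\lambda Q_1$ is not feasible for $P$.*

*Proof.* See Appendix A. ∎

This argument needs a target that attains the maximal correlation of the source, and it does not show that the gap is large. The next section gives a different argument.

## IV. A Converse Inside the Convex Hull

Given a source, let $Z=(1,X)$ or $Z=(2,Y)$ according to an independent fair coin. Generate $Z^d$ in this way, independently across coordinates. Then $X^d$ and $Y^d$ are independent given $Z^d$. The following lemma shows that $Z^d$ is nevertheless a poor predictor of rare events.

**Lemma 2.** *If $\rho(P)<1$, there is $\eta=\eta(P)\in(0,1)$ such that for all $d$ and all $[0,1]$-valued $h=h(X^d,Y^d)$,*
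$$\mathbb E\big[\mathbb E[h|Z^d]^2\big]\le(\mathbb Eh)^{1+\eta}.$$

*Proof.* First take $d=1$ and consider functions on the support of $P$. We have
$$\|\mathbb E[h|Z]\|_2^2=\tfrac12\|\mathbb E[h|X]\|_2^2+\tfrac12\|\mathbb E[h|Y]\|_2^2.$$
This equals $\|h\|_2^2$ only if $h$ is both a function of $X$ and a function of $Y$, and hence constant. So there is $r<1$ with $\|\mathbb E[e|Z]\|_2\le r\|e\|_2$ whenever $\mathbb Ee=0$.

We claim that for some $p\in(1,2)$, all $h$ satisfy $\|\mathbb E[h|Z]\|_2\le\|h\|_p$. Otherwise there are $p_k\uparrow2$ and counterexamples $h_k\ge0$ with mean one. Any limit point satisfies $\|\mathbb E[h|Z]\|_2\ge\|h\|_2$, so $e_k=h_k-1\to0$. Then
$$\|h_k\|_{p_k}^2=1+(p_k-1)\|e_k\|_2^2+O(\|e_k\|_2^3),\qquad\|\mathbb E[h_k|Z]\|_2^2\le1+r^2\|e_k\|_2^2,$$
which is a contradiction for large $k$.

By (H1), the claim holds for all $d$. For $0\le h\le1$ we have $\|h\|_p^2\le(\mathbb Eh)^{2/p}$, so we may take $\eta=2/p-1$. ∎

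**Random Relabeling Technique:** A *local image* of $Q$ is a law obtained by passing $U$ and $V$ through independent channels that preserve $Q_U$ and $Q_V$, respectively. If $Q\in\mathcal P(P,Q_U,Q_V)$, then so are its local images. For uniform marginals, the local images that we use are random permutations of the two alphabets. We regard $\mathcal U\times\mathcal V$ as a grid and give each image its own color.

**Definition 3 (Star-Colorable Set).** Let $\mathcal G_1,\dots,\mathcal G_K\subseteq\mathcal U\times\mathcal V$. A set of cells is *star-colorable* if each of its cells can be given a color $w$, with the cell belonging to $\mathcal G_w$, so that every color class lies in a single row or a single column.

**Lemma 3.** *Let $Q$ be any distribution on $\mathcal U\times\mathcal V$, let $c\ge0$, and suppose that $T\triangleq2^{\gamma/12}\ge8\ell$. Put $\beta=2^{-c-\gamma/2}$. There are local images $Q_1,\dots,Q_K$ of $Q$ and sets $\mathcal G_1,\dots,\mathcal G_K$ such that:*

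**i)** *$Q_w(\mathcal G_w)\ge Q(\imath_Q>c+\gamma)-6/T$ for all $w$.*

**ii)** *$1/K\le\beta$, and $Q_U(u),Q_V(v)\le\beta$ for all $(u,v)\in\bigcup_w\mathcal G_w$.*

**iii)** *For every integer $1\le t\le T$, a star-colorable set that meets at most $t$ rows and $t$ columns has fewer than $\ell t$ cells.*

*Proof.* See Appendix B. ∎

To see how the two lemmas combine, suppose that the agents simulate the average of the $Q_w$. Conditionally on $Z^d$ and the shared bits, draw $t$ outputs for each agent. Many cells of the resulting $t\times t$ array are colored. By Lemma 2, two cells in different rows and columns rarely have the same color. This produces a large star-colorable set, contradicting Lemma 3.

**Theorem 2.** *Let $Q$ be any distribution on $\mathcal U\times\mathcal V$, let $c\ge0$ be an integer, and let $\gamma>0$. There is an average $\bar Q$ of local images of $Q$ with the following property. For every source $P'$ with $\rho(P')<1$, setting $\kappa=\eta(P')/40$,*
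$$d_{TV}(\bar Q,R)\ \ge\ Q(\imath_Q>c+\gamma)-13\,\ell\,2^{-\kappa\gamma}\qquad\text{for all }R\in\mathcal P_{c,\kappa\gamma}(P').$$

*Proof.* See Appendix C. ∎

## V. The Price of Convexity

The converse above is matched by random coding.

**Theorem 3.** *Let $\rho(P)<1$ and $\kappa=\eta(P)/40$. For all marginals $Q_U,Q_V$, all integers $c\ge0$ and all $\gamma>0$,*
$$\Psi(c+\gamma)-13\,\ell\,2^{-\kappa\gamma}\ \le\ \Gamma(c)\ \le\ \Psi(c-\gamma)+2^{-\gamma/2}.$$

*Proof.* For the lower bound, apply Theorem 2 with $P'=P$ to each $Q\in\mathcal P(P,Q_U,Q_V)$. The resulting $\bar Q$ lies in the hull.

For the upper bound, let $Q=\sum_w\lambda_wQ_w$ with $Q_w\in\mathcal P(P,Q_U,Q_V)$. Let $A_w$ be the restriction of $Q_w$ to $\{\imath_{Q_w}\le c-\gamma\}$, and put $A=\sum_w\lambda_wA_w$. Draw $2^c$ independent indices from $\lambda$. Let $R$ and $\hat A$ be the averages of $Q_w$ and $A_w$ over these indices. Then $R\in\mathcal P_{c,0}(P)$ and $R\ge\hat A$, so
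$$d_{TV}(Q,R)\le\Psi(c-\gamma)+\sum_{u,v}|A(u,v)-\hat A(u,v)|.$$
Since $A_w\le2^{c-\gamma}Q_UQ_V$, the variance of $\hat A(u,v)$ is at most $2^{-\gamma}Q_U(u)Q_V(v)Q(u,v)$. By the Cauchy–Schwarz inequality, the last sum has expectation at most $2^{-\gamma/2}$. Some choice of indices therefore achieves the bound. ∎

With $\gamma=(2/\kappa)\log\ell$, the curves $\Gamma$ and $\Psi$ agree up to a horizontal shift of order $\log\log(|\mathcal U||\mathcal V|)$ and a vertical error of $13/\ell$.

**Definition 4 (Price of Convexity).** Let $C_\epsilon(M)$ be the least $c$ such that $\Gamma(c)\le\epsilon$ for every $Q_U$ on at most $M$ letters and every $Q_V$ on a finite alphabet.

**Theorem 4.** *If $0<\rho(P)<1$, then for every $\epsilon\in(0,1)$,*
$$\lim_{M\to\infty}\frac{C_\epsilon(M)}{\log M}=s^*.$$
*In particular, the limit is $\rho^2$ for the doubly symmetric binary source.*

*Proof.* See Appendix D. ∎

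The next result shows that the hull of an arbitrarily weak source is out of reach of an arbitrarily strong noisy one.

**Corollary 1.** *Let $\rho(P)>0$ and $0\le r<I(X;Y)$. There are targets $\bar Q_n\in\mathrm{Conv}\,\mathcal P(P,P_X^{\otimes n},P_Y^{\otimes n})$ with the following property. For every source $P'$ with $\rho(P')<1$, there is $a>0$ such that for all large $n$,*
$$d_{TV}(\bar Q_n,R)\ge1-2^{-an}\qquad\text{for all }R\in\mathcal P_{\lfloor rn\rfloor,an}(P').$$

*Proof.* Apply Theorem 2 with $Q=P^{\otimes n}$, $c=\lfloor rn\rfloor$ and $\gamma=n(I(X;Y)-r)/2$. Here $\ell=O(n)$. The information density is a sum of $n$ bounded IID terms with mean $I(X;Y)$, so $Q(\imath_Q\le c+\gamma)$ is exponentially small. ∎

**Remark 1.** Star-convexity suggests moving a point of the hull toward the product of its marginals until it becomes feasible. However, any mixture $\lambda\bar Q_n+(1-\lambda)Q'$ is within distance $1-\lambda$ of $\bar Q_n$. It can therefore be feasible for $P'$ only if $\lambda\le2^{-an}$, an inverse power of the alphabet size.

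**Remark 2.** Consider the doubly symmetric binary source with both outputs limited to $M$ letters. Corollary 1 and Theorem 4 place the price, to first order, between $I(X;Y)\log M$ and $\rho^2\log M$. By Pinsker's inequality, these differ by a factor of at most $2\ln2$. We do not determine the constant in this case.

**Corollary 2.** *The sets $\mathcal P(P,Q_U,Q_V)$ are convex for all finite alphabets and marginals if and only if $\rho(P)\in\{0,1\}$. Moreover, if $0<\rho(P)<1$ and $\epsilon>0$, there is a finite source $\tilde P$ such that*
$$\mathrm{Conv}\,\mathcal P(\tilde P,Q_U,Q_V)=\mathrm{Conv}\,\mathcal P(P,Q_U,Q_V)\tag{3}$$
*for all finite alphabets and marginals, while some target feasible for $\tilde P$ has distance at least $1-\epsilon$ from $\mathcal P(P)$.*

*Proof.* If $\rho(P)=0$, each set is a single point. If $\rho(P)=1$, the agents have unlimited shared randomness and every target is feasible. In the remaining case, Corollary 1 with $P'=P$ gives non-convexity.

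For the second claim, take $r=0$ and $n$ large in Corollary 1, and put $\tilde P=P\otimes\bar Q_n$. This source simulates both $P$ and $\bar Q_n$. It remains to prove the inclusion $\subseteq$ in (3).

Write $\bar Q_n$ as an average of local images $Q_w$ of $P^{\otimes n}$. Then $\tilde P^{\otimes d}$ is an average of the laws $\bigotimes_{j\le d}(P\otimes Q_{w_j})$. These laws are feasible for $P$ and all have the same two marginals. Hence the output law of any $(0,0)$-protocol for $\tilde P$ is a mixture of members of $\mathcal P(P)$ that share its marginals. By Carathéodory's theorem, $|\mathcal U||\mathcal V|$ terms suffice. Since $\mathcal P(P)$ is compact, such a representation passes to limits. ∎

**Remark 3.** By (3), the sources $P$ and $\tilde P$ satisfy the same dimension-free bounds on $\mathbb E[f(X^d)g(Y^d)]$ in terms of the separate laws of $f$ and $g$. They have the same maximal correlation, the same forward and reverse hypercontractivity regions, and the same feasible targets with binary outputs. So these data do not determine the feasible set, even approximately. The example also shows that $\kappa$ in Theorem 2 cannot depend on the maximal correlation alone.

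## VI. Conclusion

For finite memoryless sources with maximal correlation strictly between zero and one, fixing the output marginals does not make NISS convex. The gap to the convex hull can be arbitrarily close to one. The shared randomness needed to close it is governed by the information density of feasible targets, and it has rate $s^*$ when one output is unrestricted. The first-order constant for two alphabets of equal size is left open, as is the smallest alphabet size at which convexity fails.

## Appendix A: Proof of Theorem 1

Write $U=(U',U'')$ and $V=(V',V'')$. Under $(1-\lambda)Q_0+\lambda Q_1$, the pair $(U',V')$ has law $P$. Given $(U',V')=(x,y)$, the pair $(U'',V'')$ has law
$$P\quad\text{if }x=y,\qquad(1-\lambda)P+\lambda P_XP_Y\quad\text{if }x\ne y.\tag{4}$$

Suppose that the output laws of a sequence of protocols converge to this distribution. Apply Lemma 1 to $(U',V')$ and pass to a subsequence on which the sign is constant. If the sign is negative, then $P$ is invariant under a joint change of sign, and both agents may flip the coordinate in question. After reordering coordinates, we may therefore assume that $(U',V')=(X_1,Y_1)$ with probability tending to one.

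Let $A_x$ be Alice's second output when $X_1$ is set to $x$, and define $B_y$ likewise. These are local stochastic functions of the remaining coordinates. Whenever $P(x,y)>0$, the law of $(A_x,B_y)$ converges to (4).

Since $\rho>0$, both $P(1,1)$ and $P(-1,-1)$ are positive. Lemma 1 thus applies to $(A_1,B_1)$ and to $(A_{-1},B_{-1})$. So each of these four variables equals a signed coordinate with probability tending to one. Every limit point of $\mathrm{Cov}(A_x,B_y)$ therefore lies in $\{0,\pm\mathrm{Cov}(X,Y)\}$.

Since $\rho<1$, we have $P(x,y)>0$ for some $x\ne y$. For this pair, (4) gives the limit $(1-\lambda)\mathrm{Cov}(X,Y)$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

Put $\theta=c+\gamma$ and $K=\lceil2^{c+\gamma/2}\rceil$. Note that $T\ge16$ and $2^{\gamma/2}=T^6$.

*Classes of nearly equiprobable letters.* Discard the letters with $Q_U(u)<1/(T|\mathcal U|)$. Group the others according to the integer $j\ge0$ for which
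$$(1+1/T)^{-j-1}<Q_U(u)\le(1+1/T)^{-j}.$$
Since $\log(1+1/T)\ge1/T$, there are at most $1+T(\log T+\ell)\le T^2$ classes. Discard also the classes of mass less than $T^{-3}$.

For a retained letter $u$, let $q_U(u)$ be the minimum of $Q_U$ on its class. For a discarded letter, let $q_U(u)=0$. The two discarding steps and the rounding each lose mass at most $1/T$, so $\sum_uq_U(u)\ge1-3/T$. Treat $\mathcal V$ in the same way.

*The local images.* For each $w\in[K]$, let $\sigma_w$ and $\tau_w$ be permutations of $\mathcal U$ and $\mathcal V$ that fix the discarded letters and are uniformly random on each retained class. All these choices are independent.

On input $u$, Alice's channel outputs $\sigma_w(u)$ with probability $q_U(u)/Q_U(u)$ (taken as zero for discarded letters), and outputs $u$ otherwise. It preserves $Q_U$ because $q_U$ is invariant under $\sigma_w$. Bob's channel is defined likewise. Let $Q_w$ be the resulting local image. Define
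$$\mathcal E=\{(u,v):u,v\text{ retained},\ \imath_Q(u,v)>\theta\},\qquad\mathcal G_w=(\sigma_w\times\tau_w)(\mathcal E).$$

*Item i).* With probability at least $1-6/T$, both channels take the permutation branch. On this event, an input with $\imath_Q>\theta$ is mapped into $\mathcal G_w$.

*Item ii).* If $(u,v)\in\mathcal E$, then $Q_V(v)\ge Q(u,v)>2^\theta Q_U(u)Q_V(v)$, so $Q_U(u)<2^{-\theta}$. Every letter in the class of $u$ thus has probability at most $2^{1-\theta}\le\beta$. The same holds for $v$. The bound on $1/K$ is immediate.

*Item iii).* Let $\mathcal E_u=\{v:(u,v)\in\mathcal E\}$. Summing the defining inequality over $v$ gives $Q_V(\mathcal E_u)\le2^{-\theta}$. Hence every retained class $\mathcal C\subseteq\mathcal V$ satisfies
$$\frac{|\mathcal E_u\cap\mathcal C|}{|\mathcal C|}\le\frac{2Q_V(\mathcal E_u)}{Q_V(\mathcal C)}\le2T^32^{-\theta}\triangleq\delta.$$

Fix $k$ distinct cells in one row and condition on $\sigma_w$. Within each class, $\tau_w^{-1}$ samples without replacement. So all $k$ cells lie in $\mathcal G_w$ with probability at most $\delta^k$. The same bound holds for cells in one column.

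Different colors use independent permutations. Consider a fixed coloring of $e$ distinct cells in which each color class lies in a row or a column. The probability that every cell belongs to the set of its color is then at most $\delta^e$.

Now fix $t\le T$ and let $e=\lceil\ell t\rceil$. Subsets of star-colorable sets are star-colorable, so it suffices to exclude sets of exactly $e$ cells. There are at most $2^{\ell t}$ choices of rows and columns, and then at most $(t^2K)^e$ choices of cells and colors. Since $K\delta\le4T^{-3}$, we have $t^2K\delta\le1/4$. Item iii) therefore fails for this $t$ with probability at most
$$2^{\ell t}4^{-\ell t}\le4^{-t}.$$
These probabilities sum to less than one, so some choice of permutations works for all $t\le T$. ∎

## Appendix C: Proof of Theorem 2

If $2^{\gamma/12}<8\ell$, the claimed lower bound is negative, and we take $\bar Q=Q$. Otherwise apply Lemma 3 and define
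$$\bar Q=\frac1K\sum_wQ_w,\qquad\mu(u,v,w)=\frac1KQ_w(u,v)\,\mathbb 1\big((u,v)\in\mathcal G_w\big).$$
Write $\mu(u,v)=\sum_w\mu(u,v,w)$, so that $\mu(u,v)\le\bar Q(u,v)$. These objects do not depend on $P'$.

By continuity, we may assume that $R$ is the exact output law of a $(c,b)$-protocol for $P'$ with $b=\kappa\gamma$. Let
$$\alpha=\sum_{u,v}\min\{\mu(u,v),R(u,v)\}.$$
By item i) of Lemma 3,
$$d_{TV}(\bar Q,R)\ge\sum_{u,v}\big(\mu(u,v)-R(u,v)\big)_+\ge Q(\imath_Q>c+\gamma)-6/T-\alpha.\tag{5}$$
Since $6/T\le8\ell2^{-\kappa\gamma}$, it suffices to prove that $\alpha\le5\ell2^{-\kappa\gamma}$.

**Step 1: Coloring the outputs.** Given $(U,V)=(u,v)$, use fresh randomness to set $W=w$ with probability
$$\frac{\mu(u,v,w)}{\max\{\mu(u,v),R(u,v)\}},$$
and set $W=\bot$ with the remaining probability. Call the pair *colored* if $W\ne\bot$. This happens with probability $\alpha$, and a colored pair lies in $\mathcal G_W$. Moreover,
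$$\Pr(U=u,V=v,W=w)\le\mu(u,v,w).$$

Let $F$ denote any one of $U,V,W$ on the event that the pair is colored, and let $F=\bot$ otherwise. By item ii) of Lemma 3, in each of the three cases,
$$\Pr(F=\varphi)\le\beta\qquad\text{for all }\varphi\ne\bot.\tag{6}$$
All sums over $\varphi$ below exclude $\bot$.

**Step 2: Collisions are rare.** Generate $Z^d$ from the source samples as in Section IV, and let $O=(S,Z^d,\Pi)$. Since $X^d$ and $Y^d$ are independent given $(S,Z^d)$, equation (1) shows that $U$ and $V$ are independent given $O$.

For each $s$ and $\varphi$, apply Lemma 2 to $h=\Pr(F=\varphi\mid S=s,X^d,Y^d)$, with $\eta=\eta(P')$. This gives
$$
\begin{aligned}
\mathbb E\sum_\varphi\Pr(F=\varphi\mid S,Z^d)^2
&\le\sum_{s,\varphi}\Pr(s,\varphi)\Pr(\varphi|s)^\eta\\
&\le\Big(\sum_{s,\varphi}\Pr(s,\varphi)\Pr(\varphi|s)\Big)^\eta\\
&\le(2^c\beta)^\eta=2^{-\eta\gamma/2}.
\end{aligned}\tag{7}
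$$
The second line is Hölder's inequality, with weights of total mass at most one. The third uses (6) and the fact that $S$ has at most $2^c$ values.

To account for the transcript, let $p(\pi)$ and $p(\pi,\varphi)$ be the conditional laws of $\Pi$ and $(\Pi,F)$ given $(S,Z^d)$. Put $m_\pi=\sum_\varphi p(\pi,\varphi)^2$. Then $m_\pi\le p(\pi)^2$ and $\sum_\pi m_\pi\le\sum_\varphi\Pr(F=\varphi\mid S,Z^d)^2$. Hence
$$
\begin{aligned}
\mathbb E\sum_\varphi\Pr(F=\varphi\mid O)^2
&=\mathbb E\sum_{\pi:p(\pi)>0}\frac{m_\pi}{p(\pi)}\le\mathbb E\sum_\pi\sqrt{m_\pi}\\
&\le\Big(2^b\,\mathbb E\sum_\pi m_\pi\Big)^{1/2}\le2^{-\eta\gamma/8}=2^{-5\kappa\gamma},
\end{aligned}\tag{8}
$$
where the last inequality uses (7) and $b\le\eta\gamma/4$.

**Step 3: An array of copies.** Let $t=\lfloor2^{\kappa\gamma}\rfloor$, so that $1\le t\le T$. Given $O$, draw $U_1,\dots,U_t$ and $V_1,\dots,V_t$ independently from the conditional laws of $U$ and $V$. Color each position $(i,j)$ by the rule of Step 1 with fresh randomness, obtaining $W_{ij}$.

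Given $O$, each triple $(U_i,V_j,W_{ij})$ has the conditional law of $(U,V,W)$. So the expected number of colored positions is $\alpha t^2$.

Call the array *bad* if there are colored positions $(i,j)$ and $(i',j')$, with $i\ne i'$ and $j\ne j'$, such that
$$U_i=U_{i'},\qquad V_j=V_{j'},\qquad\text{or}\qquad W_{ij}=W_{i'j'}.$$
The triples at two such positions are conditionally independent given $O$. There are at most $t^4/2$ such pairs of positions, so (8) gives
$$\Pr(\text{bad})\le\tfrac32t^42^{-5\kappa\gamma}\le\tfrac32\,2^{-\kappa\gamma}.$$

Suppose that the array is not bad. Remove every colored position that is the only colored position in its row or in its column of the original array. This removes at most $2t$ positions.

Two rows that each have at least two colored positions contain colored positions in different columns, so their labels $U_i$ differ. The same holds for columns. Thus $(i,j)\mapsto(U_i,V_j)$ is injective on the remaining positions.

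Any two positions of the same color share a row or a column. Positions that pairwise share a row or a column all lie in a single row or a single column. The image of the remaining positions is therefore star-colorable, and by item iii) of Lemma 3 it has fewer than $\ell t$ cells.

An array that is not bad thus has at most $(\ell+2)t$ colored positions. Using $t\ge2^{\kappa\gamma}/2$ and $\ell\ge2$, we conclude that
$$\alpha\le\frac{\ell+2}{t}+\Pr(\text{bad})\le\Big(2\ell+\frac{11}2\Big)2^{-\kappa\gamma}\le5\ell\,2^{-\kappa\gamma}.$$
Together with (5), this proves the theorem. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Fix $s>s^*$ and take $p$ from (H2). Apply Hölder's inequality and (H2) to the $[0,1]$-valued functions $\Pr(U=u|X^d)$ and $\Pr(V\in\mathcal B|Y^d)$, and pass to the limit. Every feasible $Q$ then satisfies
$$Q(\{u\}\times\mathcal B)\le Q_U(u)^{1-1/p}\,Q_V(\mathcal B)^{1/(sp)}.$$
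Take $\mathcal B=\{v:\imath_Q(u,v)>\theta\}$, which has $Q_V(\mathcal B)\le2^{-\theta}$. Summing over $u$ and using $\sum_uQ_U(u)^{1-1/p}\le M^{1/p}$ gives
$$\Psi(\theta)\le2^{-(\theta-s\log M)/(sp)}.$$
This bound does not depend on $\mathcal V$. The upper bound of Theorem 3 now gives $C_\epsilon(M)\le s\log M+O(1)$, with a constant depending only on $s,p,\epsilon$.

*Lower bound.* We have $s^*\ge I(X;Y)/H(X)>0$. Fix $0<s<s^*$ and choose $A-X-Y$ with $I(A;Y)>sI(A;X)$. Choose $r>I(A;X)$ and $J_1,J_2$ with
$$sr<J_1<J_2<I(A;Y).$$
Let $n=\lfloor(\log M)/r\rfloor$.

By the covering lemma [20, Ch. 3], there is a codebook of at most $2^{nr}\le M$ words $a^n(u)$ such that, with probability tending to one, some word is jointly typical with $X^n$. Let $U$ be the index of such a word, or a fixed index if there is none. Let $V=Y^n$, and let $Q$ be the law of $(U,V)$. Define
$$\mathcal T=\Big\{(u,y^n):\prod_{j\le n}P_{Y|A}(y_j|a_j(u))\ge2^{nJ_2}\prod_{j\le n}P_Y(y_j)\Big\}.$$

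For a small enough typicality parameter, the law of large numbers applied conditionally on $X^n$ gives $Q(\mathcal T)\to1$. For each $u$, summing the defining inequality over $y^n$ shows that the section of $\mathcal T$ at $u$ has $Q_V$-mass at most $2^{-nJ_2}$. Therefore
$$Q(\imath_Q\le nJ_1)\le1-Q(\mathcal T)+2^{n(J_1-J_2)}\to0.$$

Apply the lower bound of Theorem 3 to the marginals of $Q$, with $c=\lfloor s\log M\rfloor$ and $\gamma=nJ_1-c$. Here $\gamma$ grows linearly in $n$ and $\ell=O(n)$, so $\Gamma(c)\to1$. Since $\Gamma$ is non-increasing, $C_\epsilon(M)>\lfloor s\log M\rfloor$ for all large $M$. Letting $s\to s^*$ in both bounds completes the proof. ∎

## References

[1] F. Shirani and M. Heidari, "On non-interactive source simulation via Fourier transform," arXiv:2212.09239, 2022.

[2] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

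[3] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[4] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, 2016.

[5] L. Yu and V. Y. F. Tan, "On non-interactive simulation of binary random variables," *IEEE Trans. Inf. Theory*, 2021.

[6] B. Ghazi, P. Kamath, and M. Sudan, "Decidability of non-interactive simulation of joint distributions," *FOCS*, 2016.

[7] A. De, E. Mossel, and J. Neeman, "Non interactive simulation of correlated distributions is decidable," *SODA*, 2018.

[8] B. Ghazi, P. Kamath, and P. Raghavendra, "Dimension reduction for polynomials over Gaussian space and applications," *CCC*, 2018.

[9] H. Wang, "Polynomial sample complexity of noninteractive simulation over finite alphabets," arXiv:2611.11974, 2026.

[10] H. A. Salehi and F. Shirani, "On non-interactive simulation of distributed sources with finite alphabets," arXiv:2403.00989, 2024.

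[11] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, 2011.

[12] C. Canonne, V. Guruswami, R. Meka, and M. Sudan, "Communication with imperfectly shared randomness," *IEEE Trans. Inf. Theory*, 2017.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[15] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[16] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[18] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

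[19] J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk, "On some extensions of the FKN theorem," *Theory Comput.*, 2015.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] E. Wolfe, R. W. Spekkens, and T. Fritz, "The inflation technique for causal inference with latent variables," *J. Causal Inference*, 2019.
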